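# Yuan's Lemma beyond sign conditions: flux bounds for Hermitian and fourth-order tensor systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan's lemma holds for any number of forms with nonpositive off-diagonal coefficients. We study what remains of it for complex coefficients. The deviation from the sign condition is measured by the flux $\Phi$, the largest total phase carried by vertex-disjoint cycles of the coefficient graph. If the maximum of finitely many Hermitian forms is nonnegative, then some convex combination has at most $2\Phi/\pi$ negative eigenvalues. If $r\ge1$ and $\Phi\le(r+1)\pi/2$, then every point of the semidefinite relaxation can be replaced by one of rank at most $r$. The constant $2/\pi$ and all the rank thresholds are optimal. For 4th-order tensors on the positive semidefinite cone, Yuan's lemma holds when every circuit of terms has flux at most $\pi/2$ in absolute value. No larger constant guarantees any rank bound.

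**Key words:** Yuan's lemma, Hermitian form, 4th-order tensor, semidefinite programming relaxation, rank bound, Perron–Frobenius theorem

## 1 Introduction

Yuan's lemma [19] says that two quadratic forms with nonnegative maximum have a positive semidefinite convex combination. For more forms, the conclusion is usually weakened in one of two ways. The first allows negative eigenvalues, as in the theorem of Chen and Yuan [6] on three forms and the topological bounds of Agrachev [1]. The second replaces a vector by a positive semidefinite matrix of low rank [14]. Both kinds of bounds grow with the number of forms. Exact criteria for three real or four complex forms are given in [2].

Structure in the coefficients can remove this dependence. The lemma holds for arbitrarily many essentially nonpositive matrices [12], and their semidefinite relaxations are exact [10]. Hu, Li and Qi [9] proved the analogue for symmetric tensors. Yang, Zhou and Yang [18] treated 4th-order tensors on the positive semidefinite cone, with an application to Bose–Einstein condensates (BEC). For complex coefficients, exactness is known under phase conditions on trees and other special graphs [5, 16]. Rank bounds are known in terms of treewidth [11] and for signed graphs without an odd-$K_4$ minor [17].

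We give bounds, valid on every graph, that depend on how far the coefficients are from being nonpositive. The relevant quantity is the flux $\Phi$ of Definition 2.1, which is the value of an assignment problem.

1. If finitely many Hermitian forms have nonnegative maximum, then some convex combination has at most $2\Phi/\pi$ negative eigenvalues (Theorem 3.1).
2. If $r\ge1$ and $\Phi\le(r+1)\pi/2$, then rank $r$ suffices in the semidefinite relaxation (Theorem 3.2).
3. The constant in 1 and every threshold in 2 are optimal, even when all phases are tiny. Moreover, if phases are taken in $[-\pi,\pi]$ and phase zero is allowed in every position, then the optimal bounds for the given phases are at least linear in $\Phi$, up to an additive constant (Examples 1 and 2).
4. Yuan's lemma holds for complex 4th-order tensors on the positive semidefinite cone if every circuit has flux in $[-\pi/2,\pi/2]$ (Theorem 3.3). Under any weaker flux bound, the required rank can be arbitrarily large (Example 3).

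The main step is to identify a convex cone of matrices that can be rounded to rank one without loss, however large the flux is. The scaling theorem of Barthe [4] and Forster [8] then supplies such a matrix on every generic subspace of sufficiently large dimension. The use of angles along cycles comes from matrix completion [3, 17]. We also obtain an eigenvalue multiplicity bound for Hermitian matrices. For magnetic Schrödinger operators on surfaces, multiplicity was related to total flux by Erdős [7], using different methods.

Section 2 fixes the notation, and Section 3 proves the extensions of Yuan's lemma. Section 4 gives applications to semidefinite relaxations. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Preliminaries on Phase Patterns and Notations

Let $H^n$ be the space of Hermitian matrices, with $\langle A,X\rangle=\operatorname{tr}(AX)$, and let $H^n_+$ be its positive semidefinite cone. The imaginary unit is $\mathrm i$. Inner products of vectors are linear in the first argument. The spherical distance between unit vectors is $\angle(u,v)=\arccos\operatorname{Re}\langle u,v\rangle$.

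**Definition 2.1.** A *pattern* $\theta$ is a finite loopless multigraph on $\{1,\dots,n\}$ with a real phase $\theta_e$ on each oriented edge. Reversing an edge changes the sign of its phase. For an oriented simple cycle $C$, possibly formed by two parallel edges, let $\theta(C)$ be the sum of its phases. The *flux* is
$$\Phi=\max\Big\{\sum_s\theta(C_s):\ C_1,C_2,\dots\text{ are vertex-disjoint oriented cycles}\Big\}.$$
The empty family is allowed, so $0\le\Phi\le\sum_e|\theta_e|$.

**Definition 2.2.** For an edge $e$ from $i$ to $j$, put $\rho_e(X)=\operatorname{Re}(e^{-\mathrm i\theta_e}X_{ij})$. The class $\mathcal Z(\theta)$ consists of the matrices $A\in H^n$ of the form
$$\langle A,X\rangle=\sum_i b_iX_{ii}-2\sum_e w_e\rho_e(X),\qquad b_i\in\mathbb R,\quad w_e\ge0 .$$
For $X,Y\in H^n_+$, we say that $Y$ *dominates* $X$ if $\langle A,Y\rangle\le\langle A,X\rangle$ for all $A\in\mathcal Z(\theta)$. Equivalently, $X$ and $Y$ have the same diagonal and $\rho_e(Y)\ge\rho_e(X)$ for all $e$.

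Thus $-A_{ij}$ lies in the cone generated by the numbers $e^{\mathrm i\theta_e}$ on the edges from $i$ to $j$. Every finite family of Hermitian matrices lies in some class: use one edge for each nonzero entry above the diagonal of each matrix. Zero phases give essentially nonpositive matrices.

**Definition 2.3.** Let $\operatorname{ind}(\theta)$ be the least $k$ such that every finite family $A_1,\dots,A_p\in\mathcal Z(\theta)$ with $\max_\nu z^*A_\nu z\ge0$ on $\mathbb C^n$ has a convex combination with at most $k$ negative eigenvalues. Let $\operatorname{rk}(\theta)$ be the least $r$ such that every $X\in H^n_+$ is dominated by a matrix of rank at most $r$.

A *gauge change* $\theta_e\mapsto\theta_e+\phi_j-\phi_i$ conjugates the class by a diagonal unitary matrix. It preserves $\Phi$, $\operatorname{ind}$ and $\operatorname{rk}$.

Given finitely many vectors $a_e\in\mathbb Z^n$, a *circuit* is a nonzero integer relation $\sum_e m_ea_e=0$ with minimal support and coprime entries. Its flux is $\sum_e m_e\theta_e$. For a graph we take $a_e=\mathbf e_i-\mathbf e_j$, and the circuits are the oriented cycles.

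**Definition 2.4.** A *4th-order pattern* is a finite list of terms $e=(i,j,k,l;\theta_e)$, in which indices may repeat. Put
$$\rho_e(X)=\operatorname{Re}(e^{-\mathrm i\theta_e}X_{ij}X_{kl}),\qquad a_e=\mathbf e_i-\mathbf e_j+\mathbf e_k-\mathbf e_l .$$
A tensor $\mathcal F$ *follows* the pattern if, for all $X\in H^n$,
$$\langle X,\mathcal FX\rangle:=\sum_{i,j,k,l}\mathcal F_{ijkl}X_{ij}X_{kl}=\sum_i b_iX_{ii}^2-\sum_e w_e\rho_e(X),$$
where $b_i\in\mathbb R$ and $w_e\ge0$.

We use two standard facts. The first is Farkas' lemma, combined with the decomposition of a linear relation into sign-compatible circuits [15].

**Lemma 2.1.** *Let $d_e\ge0$. There is a $\phi\in\mathbb R^n$ with $|\theta_e-a_e^T\phi|\le d_e$ for all $e$ if and only if $|\sum_e m_e\theta_e|\le\sum_e|m_e|d_e$ for every circuit $m$.*

Second, for unit vectors $u_0,\dots,u_T=u_0$ and real numbers $\theta_1,\dots,\theta_T$,
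$$\sum_{t=1}^T\angle(u_{t-1},e^{\mathrm i\theta_t}u_t)\ \ge\ \operatorname{dist}\Big(\sum_t\theta_t,\,2\pi\mathbb Z\Big).\tag{2.1}$$
This is the triangle inequality for the points $e^{\mathrm i(\theta_1+\dots+\theta_t)}u_t$.

## 3 Extensions of Yuan's Lemma

We first move the flux from the edges to the vertices. For positive weights $c_1,\dots,c_n$, write $|c|=\sum_i c_i$. Let $\mathcal Z_c$ be the class of the pattern that joins every pair $i,j$ by three edges, with phases
$$0,\qquad \pm\min\{\tfrac\pi4(c_i+c_j),\ \tfrac{2\pi}3\}.$$
In this class, $-A_{ij}$ ranges over the sector $|\arg|\le\frac\pi4(c_i+c_j)$ if $c_i+c_j\le2$, and over all of $\mathbb C$ otherwise.

**Lemma 3.1.** *After a gauge change, for every $\varepsilon>0$ there are positive weights with $|c|=2\Phi/\pi+\varepsilon$ and $\mathcal Z(\theta)\subseteq\mathcal Z_c$.*

*Proof.* Let $\omega_{ii}=0$, and let $\omega_{ij}$ be the largest phase of an edge traversed from $i$ to $j$. Forbid the pairs without edges. The maximum of $\sum_i\omega_{i\sigma(i)}$ over permutations $\sigma$ is $\Phi$, since a transposition that uses one edge twice contributes zero. Assignment duality gives real numbers $\alpha_i,\beta_i$ with
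$$\alpha_i+\beta_j\ge\omega_{ij},\qquad\sum_i(\alpha_i+\beta_i)=\Phi .$$
Put $c_i=\frac2\pi(\alpha_i+\beta_i)\ge0$ and $\phi_i=(\alpha_i-\beta_i)/2$. Then $\theta_e+\phi_j-\phi_i\le\frac\pi4(c_i+c_j)$. Reversing $e$ gives the same bound for the absolute value. Finally, add $\varepsilon/n$ to each weight. □

Define the convex cone
$$\mathcal D_c=\{X\in H^n:\ 0\preceq X\preceq\operatorname{diag}(X_{11}/c_1,\dots,X_{nn}/c_n)\}.$$
Note that $\mathcal D_{c'}\subseteq\mathcal D_c$ whenever $c'\ge c$.

**Lemma 3.2.** *Let $X\in H^n_+$. If $X\in\mathcal D_c$ or $|c|\le2$, then some $zz^*$ dominates $X$ with respect to $\mathcal Z_c$.*

*Proof.* Discard the indices with $X_{ii}=0$, and set $z_i=0$ there. Write $X_{ij}=\sqrt{X_{ii}X_{jj}}\,\langle u_i,u_j\rangle$ with unit vectors $u_i$. For each edge of the pattern defining $\mathcal Z_c$, put $d_e=\angle(u_i,e^{\mathrm i\theta_e}u_j)$.

It suffices to show that every cycle $C$ satisfies
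$$|\theta(C)|\le L:=\sum_{e\in C}d_e.\tag{3.1}$$
Indeed, Lemma 2.1 then gives $\phi$, and $z_i=\sqrt{X_{ii}}\,e^{\mathrm i\phi_i}$ satisfies $\rho_e(zz^*)\ge\rho_e(X)$ for all $e$.

If $|\theta(C)|\le\pi$, then (3.1) follows from (2.1). Since
$$|\theta(C)|\le\frac\pi2\sum_{i\in C}c_i,\tag{3.2}$$
this settles the case $|c|\le2$.

Now let $X\in\mathcal D_c$. The Gram matrix of the vectors $\sqrt{c_i}\,u_i$ is at most $I$, so
$$\sum_i c_i|\langle v,u_i\rangle|^2\le1\quad\text{for every unit vector }v.\tag{3.3}$$
Let $C$ have successive vertices $i_0,\dots,i_T=i_0$ and phases $\theta_1,\dots,\theta_T$. Join the points $e^{\mathrm i(\theta_1+\dots+\theta_t)}u_{i_t}$ by shortest arcs. The resulting path has length $L$. Parametrize it as a 1-Lipschitz curve $v$ on $[0,L']$, where $L'=\max\{L,\pi\}$, and extend it to $\mathbb R$ by $v(s+L')=e^{\mathrm i\theta(C)}v(s)$.

For each $i\in C$, some point $v(s_i)$ is a unimodular multiple of $u_i$. The function $|\langle v(s),u_i\rangle|^2$ has period $L'\ge\pi$, and it is at least $\cos^2(s-s_i)$ for $|s-s_i|\le\pi/2$. Its integral over a period is therefore at least $\pi/2$. Integrating (3.3) gives
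$$\frac\pi2\sum_{i\in C}c_i\le\max\{L,\pi\}.$$
Together with (3.2), this proves (3.1) when $|\theta(C)|>\pi$. □

Call a subspace of $\mathbb C^n$ *generic* if all maximal minors of a basis matrix are nonzero. Generic subspaces are dense among those of a given dimension. The next lemma is the Barthe–Forster theorem in the form we need.

**Lemma 3.3** (cf. [4, 8])**.** *Let $U\subseteq\mathbb C^n$ be generic of dimension $N$. If $0<c_i<1$ for all $i$ and $|c|<N$, then some $X\in\mathcal D_c$ has range $U$.*

*Proof.* If $N=n$, take $X=I$. Otherwise increase the weights within $(0,1)$ until $|c|=N$. Let $V$ be a basis matrix of $U$, let $D_t=\operatorname{diag}(e^{t_i})$, and put
$$g(t)=\log\det(V^*D_tV)-c^Tt .$$
This function is unchanged when a constant is added to all $t_i$. By the Cauchy–Binet formula,
$$g(t)\ge\text{const}+\max_{|S|=N}\sum_{i\in S}t_i-c^Tt .$$
The expression after the constant is positively homogeneous, and it is positive unless all $t_i$ are equal. Hence $g$ has a minimizer $t$.

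Put $X=V(V^*D_tV)^{-1}V^*$. Stationarity says that $e^{t_i}X_{ii}=c_i$. Since $D_t^{1/2}XD_t^{1/2}$ is an orthogonal projection, $X\preceq D_t^{-1}=\operatorname{diag}(X_{ii}/c_i)$. □

These lemmas give our first extension.

**Theorem 3.1** (Extension of Yuan's lemma)**.** *Let $A_1,\dots,A_p\in\mathcal Z(\theta)$ satisfy $\max_\nu z^*A_\nu z\ge0$ for all $z\in\mathbb C^n$. Then some convex combination of the $A_\nu$ has at most $2\Phi/\pi$ negative eigenvalues.*

*Proof.* Apply Lemma 3.1 with $|c|<\lfloor2\Phi/\pi\rfloor+1$. It suffices to prove the bound $|c|$ for families in $\mathcal Z_c$. We use induction on $n$, the case $n=0$ being empty.

If some $c_i\ge1$, restrict the forms to $z_i=0$. The hypothesis is preserved, so some convex combination of the restrictions has at most $|c|-c_i$ negative eigenvalues. Restoring the coordinate adds at most one.

Suppose now that all $c_i<1$. The set $K=\{X\in\mathcal D_c:\operatorname{tr}X=1\}$ is compact and convex, and it contains $I/n$. Lemma 3.2 and the hypothesis give $\max_\nu\langle A_\nu,X\rangle\ge0$ on $K$. By the minimax theorem, some convex combination $A$ satisfies $\langle A,X\rangle\ge0$ on $K$, and hence on $\mathcal D_c$.

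If $A$ had $N>|c|$ negative eigenvalues, it would be negative definite on a generic subspace of dimension $N$. Lemma 3.3 would then give $X\in\mathcal D_c$ with $\langle A,X\rangle<0$, a contradiction. □

The rank bound rests on an estimate for the kernels of dual solutions.

**Lemma 3.4.** *If $H\succeq0$ lies in the interior of $\mathcal Z_c$, then $\dim\ker H\le\max\{1,|c|\}$.*

*Proof.* First observe that a matrix $X\succeq0$ with $HX=0$ is dominated only by itself. Indeed, if $Y$ dominates $X$, then the linear function $A\mapsto\langle A,X-Y\rangle$ is nonnegative on $\mathcal Z_c$. Its value at the interior point $H$ is $-\langle H,Y\rangle\le0$, so it vanishes identically.

We use induction on $n$. Suppose that $N=\dim\ker H>\max\{1,|c|\}$. If $|c|\le2$, then Lemma 3.2 contradicts the observation for any $X\succeq0$ with range $\ker H$. Hence $|c|>2$ and $N\ge3$.

If some $c_i\ge1$, delete row and column $i$. The remaining matrix is positive semidefinite and interior to the smaller class. Its kernel has dimension at least $N-1>\max\{1,|c|-c_i\}$, contrary to the induction hypothesis.

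Thus all $c_i<1$. Replacing $H$ by $T^*HT$, with $T$ close to $I$, we may assume that $\ker H$ is generic. Lemma 3.3 gives $X\in\mathcal D_c$ of rank $N$ with $HX=0$. By Lemma 3.2, $X$ is dominated by a matrix of rank one, again contrary to the observation. □

A first consequence is a quantitative Perron–Frobenius theorem.

**Corollary 3.1.** *Let $W\in H^n$ have nonzero off-diagonal entries with $|\arg W_{ij}|\le\alpha$. Then its largest eigenvalue has multiplicity at most $\max\{1,2n\alpha/\pi\}$.*

*Proof.* Apply Lemma 3.4 to $\lambda_{\max}(W)I-W$ with $c_i=2\alpha/\pi+\varepsilon$, and let $\varepsilon\to0$. □

**Lemma 3.5.** *Let $r\ge1$ be an integer with $|c|<r+1$. With respect to $\mathcal Z_c$, every $X\in H^n_+$ is dominated by a matrix of rank at most $r$.*

*Proof.* Write $X=DX^0D$, where $D$ is nonnegative and diagonal, and $X^0\succeq0$ has unit diagonal. Congruence by $D$ preserves domination, so we may assume $X=X^0$. For $t>0$, let $Y_t$ minimize
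$$\sum_e\exp\big(t(\rho_e(X)-\rho_e(Y))\big)$$
over the matrices $Y\succeq0$ with unit diagonal.

By first-order optimality, $Y_t$ also minimizes a linear function $\langle W,Y\rangle=-2\sum_e w_e\rho_e(Y)$ with all $w_e>0$. Since $I$ is strictly feasible, semidefinite duality gives a real diagonal matrix $\Delta$ with $H=W+\Delta\succeq0$ and $HY_t=0$. All the $w_e$ are positive, so $H$ is interior to $\mathcal Z_c$. Lemma 3.4 gives $\operatorname{rank}Y_t\le r$.

Comparison with $Y=X$ shows that $\rho_e(X)-\rho_e(Y_t)\le t^{-1}\log M$, where $M$ is the number of edges. Any limit point of $Y_t$ as $t\to\infty$ has the required properties. □

**Theorem 3.2.** *Let $r\ge1$ be an integer with $\Phi\le(r+1)\pi/2$. Then $\operatorname{rk}(\theta)\le r$. Consequently, for any $A_1,\dots,A_p\in\mathcal Z(\theta)$, exactly one of the following holds:*

*(i) there are $z_1,\dots,z_r\in\mathbb C^n$ with $\sum_{s=1}^r z_s^*A_\nu z_s<0$ for all $\nu$;*

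*(ii) some convex combination of the $A_\nu$ is positive semidefinite.*

*Proof.* If $\Phi<(r+1)\pi/2$, apply Lemmas 3.1 and 3.5. In the case of equality, apply this result to the patterns $t\theta$ and let $t\uparrow1$. The dominating matrices have a fixed diagonal, so they have a limit point. It has rank at most $r$ and dominates with respect to $\mathcal Z(\theta)$.

Statements (i) and (ii) are incompatible. If (ii) fails, the minimax theorem gives $X\succeq0$ with $\langle A_\nu,X\rangle<0$ for all $\nu$. A dominating matrix $\sum_{s\le r}z_sz_s^*$ yields (i). □

We now turn to 4th-order tensors.

**Lemma 3.6.** *Suppose that every circuit of a 4th-order pattern has flux in $[-\pi/2,\pi/2]$. For any $X^1,\dots,X^J\in H^n_+$, there is a $z\in\mathbb C^n$ such that*
$$|z_i|^4=\sum_s(X^s_{ii})^2\ \text{ for all }i,\qquad \rho_e(zz^*)\ge\sum_s\rho_e(X^s)\ \text{ for all }e .$$

*Proof.* Put $x^s_i=\sqrt{X^s_{ii}}$. Discard the indices at which all $x_i^s$ vanish, together with the terms containing them. After a diagonal scaling, $\sum_s(x_i^s)^4=1$ for each $i$. By Hölder's inequality, we can define $d_e\in[0,\pi]$ by $\cos d_e=\sum_s\rho_e(X^s)$.

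For $z_i=e^{\mathrm i\phi_i}$ we have $\rho_e(zz^*)=\cos(\theta_e-a_e^T\phi)$. It therefore suffices to check the condition of Lemma 2.1.

Fix a circuit, with its sign chosen so that its flux $\Theta$ lies in $[0,\pi/2]$. Replacing a term by $(j,i,l,k;-\theta_e)$ preserves $\rho_e$ and negates $a_e$. By reversing and repeating terms, we turn the circuit into a list with $\sum_e a_e=0$ and $\sum_e\theta_e=\Theta$. We must prove that $\sum_e d_e\ge\Theta$.

Give each term the two arcs $i\to j$ and $k\to l$. Every index then has equal in-degree and out-degree. We shall use twice the following consequence of $\cos\alpha\cos\alpha'\le\cos^2\frac{\alpha+\alpha'}2$: for $\alpha,\alpha'\in[0,\pi/2]$ and $d\in[0,\pi]$,
$$\cos d\le\sqrt{\cos\alpha\cos\alpha'}\quad\Longrightarrow\quad\alpha+\alpha'\le2d.\tag{3.4}$$

*Step 1: one matrix.* Fix $s$, and write $X^s_{ij}=x_i^sx_j^s\langle u_i,u_j\rangle$ with unit vectors $u_i$. Define $\delta^s_e\in[0,\pi]$ by
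$$\cos\delta_e^s=\operatorname{Re}\big(e^{-\mathrm i\theta_e}\langle u_i,u_j\rangle\langle u_k,u_l\rangle\big).$$
We claim that $\sum_e\delta^s_e\ge\Theta$. We may assume that all $\delta_e^s<\pi/2$.

For a given term, write the two inner products in polar form as $\kappa e^{\mathrm i\eta}$ and $\kappa'e^{\mathrm i\eta'}$, and put $\epsilon=\theta_e-\eta-\eta'$. Then $\cos\delta_e^s=\kappa\kappa'\cos\epsilon>0$. Assign the phases $\epsilon+2\eta$ and $\epsilon+2\eta'$ to the two arcs. These phases sum to $2\theta_e$.

Place the unit vector $u_i\otimes u_i$ at each index $i$. The angles of the two arcs, measured as in (2.1), satisfy
$$\cos\alpha=\kappa^2\cos\epsilon,\qquad\cos\alpha'=\kappa'^2\cos\epsilon .$$
By (3.4), $\alpha+\alpha'\le2\delta_e^s$. The arcs decompose into closed walks with total phase $2\Theta$. Summing (2.1) over these walks gives $2\sum_e\delta_e^s\ge\operatorname{dist}(2\Theta,2\pi\mathbb Z)=2\Theta$, as claimed.

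*Step 2: the sum.* By Step 1, we can choose $\beta_e^s\in[0,\delta_e^s]$ with $\sum_e\beta_e^s=\Theta$ for every $s$. Then $\cos\beta_e^s\ge0$ and
$$\cos d_e\le\sum_s x_i^sx_j^sx_k^sx_l^s\cos\beta_e^s.\tag{3.5}$$

Form the bipartite multigraph that joins each term to its four indices. All degrees are even. The graph is connected, since otherwise the circuit would split into relations with smaller support. Take an Euler tour $i_0,e_1,i_1,\dots,e_T,i_T=i_0$. It passes through each term twice, and splits its four indices into two pairs.

Define unit vectors $v_0,\dots,v_T\in\mathbb C^J$ by
$$v_t(s)=(x^s_{i_t})^2\exp\big(\mathrm i(\beta^s_{e_1}+\dots+\beta^s_{e_t})\big).$$
Then $v_T=e^{2\mathrm i\Theta}v_0$, and
$$\cos\angle(v_{t-1},v_t)=\sum_s(x^s_{i_{t-1}}x^s_{i_t})^2\cos\beta^s_{e_t}\ge0 .$$
Let $\alpha,\alpha'$ be the angles of the two passages through $e$. By (3.5) and the Cauchy–Schwarz inequality, $\cos d_e\le\sqrt{\cos\alpha\cos\alpha'}$. Now (3.4) and the triangle inequality give $2\sum_e d_e\ge\angle(v_0,v_T)=2\Theta$. □

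**Theorem 3.3.** *Let $\mathcal F^1,\dots,\mathcal F^p$ follow a common 4th-order pattern whose circuits all have flux in $[-\pi/2,\pi/2]$. Then exactly one of the following holds:*

*(i) some $X=zz^*$ satisfies $\langle X,\mathcal F^\nu X\rangle<0$ for all $\nu$;*

*(ii) some convex combination $\mathcal F$ of the $\mathcal F^\nu$ satisfies $\langle X,\mathcal FX\rangle\ge0$ for all $X\in H^n_+$.*

*Proof.* The statements are incompatible. Suppose that (i) fails. By Lemma 3.6, the convex cone generated by the vectors $(\langle X,\mathcal F^\nu X\rangle)_\nu$, $X\in H^n_+$, misses the open negative orthant. A separating functional has nonnegative coefficients, and normalizing them gives (ii). □

When all phases vanish, we can take $\phi=0$ in Lemma 3.6, so that $z$ is real. This recovers [18, Theorem 3.4].

## 4 The BEC Problem with Complex Couplings and SDP Relaxations

Consider the problem
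$$(P)\qquad\min\ \sum_{i,j}\beta_{ij}|z_i|^2|z_j|^2+z^*Bz\quad\text{s.t.}\quad z^*A_\nu z\le b_\nu,\quad \nu=1,\dots,p,$$
with real $\beta_{ij}$, and its relaxation
$$(RP)\qquad\min\ \sum_{i,j}\beta_{ij}X_{ii}X_{jj}+\langle B,X\rangle\quad\text{s.t.}\quad\langle A_\nu,X\rangle\le b_\nu,\quad X\succeq0 .$$
A discretized condensate under rotation or in a magnetic field has this form, with
$$z^*Bz=\sum_e w_e|z_i-e^{\mathrm i\theta_e}z_j|^2+\sum_iV_i|z_i|^2 .$$
Here $w_e\ge0$, and $\theta_e$ is a line integral of the vector potential. The mass constraint is a pair of diagonal inequalities.

**Proposition 4.1.** *Let $B,A_1,\dots,A_p\in\mathcal Z(\theta)$, and let $r\ge1$ be an integer with $\Phi\le(r+1)\pi/2$.*

*(a) Adding the constraint $\operatorname{rank}X\le r$ does not change the optimal value $v(RP)$.*

*(b) If also $\beta=0$, and $A_\nu\succeq0$ and $b_\nu\ge0$ for all $\nu$, then $r\,v(P)\le v(RP)\le v(P)\le0$.*

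*Proof.* Passing to a dominating matrix preserves feasibility and does not increase the objective. So (a) follows from Theorem 3.2. In (b), the vector $0$ is feasible. If $\sum_{s\le r}z_sz_s^*$ is feasible for $(RP)$, then each $z_s$ is feasible for $(P)$, so the objective is at least $r\,v(P)$. □

By (a), the relaxation can be written with $nr$ complex unknowns. Part (b) is an approximate S-lemma whose factor depends only on the flux. For general data, the known factor is logarithmic in $p$ [13].

The flux bound can also be applied to each bag of a tree decomposition.

**Proposition 4.2.** *Let $r\ge1$ be an integer. Suppose that each bag of a tree decomposition of the pattern has its own positive weights $c$, with $|c|<r+1$, such that every two distinct vertices $i,j$ of the bag satisfy one of the following:*

- *$c_i+c_j>2$;*
- *no other bag contains both, and every edge between them has $|\theta_e|\le\frac\pi4(c_i+c_j)$.*

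*Then $\operatorname{rk}(\theta)\le r$.*

*Proof.* Given $X\succeq0$, apply Lemma 3.5 to its principal submatrix on each bag. This preserves the diagonal and all entries with $c_i+c_j>2$. The resulting matrices therefore agree on intersections of bags. Represent each by Gram vectors in $\mathbb C^r$, and align adjacent bags by unitary maps along the tree. Every edge lies in a bag, so the combined Gram matrix dominates $X$. □

Taking all weights slightly above $1$ gives the familiar bound of treewidth plus one (cf. [11]).

## 5 Examples

The first two examples use a common construction. Take $k$ vertex-disjoint oriented paths in a pattern. Let $S$ be the space of vectors that vanish off the paths and satisfy $z_i=e^{\mathrm i\theta_e}z_j$ along their edges. The values $y_1,\dots,y_k$ at the initial vertices are coordinates on $S$.

**Lemma 5.1.** *If every Hermitian form in $y$ is the restriction to $S$ of a member of $\mathcal Z(\theta)$, then $\operatorname{rk}(\theta)\ge k$ and $\operatorname{ind}(\theta)\ge k-1$. If this holds for every Hermitian form with a real matrix, then $\operatorname{rk}(\theta)\ge k/2$ and $\operatorname{ind}(\theta)\ge k-2$.*

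*Proof.* Define $Q$ by
$$z^*Qz=\sum_{\text{path edges}}|z_i-e^{\mathrm i\theta_e}z_j|^2+\sum_{i\text{ off the paths}}|z_i|^2 .$$
Then $Q\in\mathcal Z(\theta)$, $Q\succeq0$ and $\ker Q=S$.

Let $X$ have range $S$ and equal $I_k$ in the coordinates $y$. If $Y$ dominates $X$, then $\langle Q,Y\rangle=0$, so $Y$ corresponds to a matrix $Y'\in H^k_+$. Testing against the restricted forms and their negatives gives $Y'=I_k$ in the first case and $\operatorname{Re}Y'=I_k$ in the second. This proves the rank bounds.

Next consider the forms $|v^*y|^2-\gamma\|y\|^2$. In the first case, use complex unit vectors $v$ and $\gamma=2/3$. In the second, use real unit vectors and $\gamma=2/5$, noting that $\max_v|v^Ty|^2\ge\|y\|^2/2$. By compactness, finitely many of these forms have positive maximum on $S\setminus\{0\}$.

Extend them to matrices $A_v\in\mathcal Z(\theta)$. For large $M$, the forms $A_v+MQ$ have positive maximum on $\mathbb C^n\setminus\{0\}$. Each convex combination restricts on $S$ to $R-\gamma I_k$, with $R\succeq0$ and $\operatorname{tr}R=1$. This matrix has at most one nonnegative eigenvalue in the first case, and at most two in the second. □

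**Example 1** (Sharpness of Theorems 3.1 and 3.2)**.** Let $k\ge2$, $m\ge1$, $n=km$ and $\pi/2<m\alpha<\pi$. Join every two vertices by edges with phases $0$ and $\pm\alpha$. Then $\Phi=n\alpha$.

Split the vertices into $k$ paths of $m$ vertices, using edges of phase $\alpha$. The edge of phase $\alpha$ from the end of path $s$ to the start of path $t$ restricts on $S$ to an edge of phase $m\alpha$ from $s$ to $t$. Hence the phases $0$ and $\pm m\alpha$ occur between any two coordinates of $S$, and the corresponding cone is $\mathbb C$. Lemma 5.1 gives
$$\operatorname{rk}(\theta)\ge k,\qquad\operatorname{ind}(\theta)\ge k-1 .$$

As $\alpha\downarrow\pi/(2m)$, the flux decreases to $k\pi/2$. So no threshold in Theorem 3.2 can be raised, and the constant $2/\pi$ in Theorem 3.1 cannot be lowered. For large $m$, all phases are arbitrarily small.

**Example 2** (Classes containing all essentially nonpositive matrices)**.** Take any pattern with phases in $[-\pi,\pi]$ in which every two vertices are joined by an edge of phase zero. We claim that
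$$\frac{\Phi}{3\pi}-\frac52\le\operatorname{ind}(\theta)\le\frac{2\Phi}\pi,\qquad \frac{\Phi}{6\pi}-\frac14\le\operatorname{rk}(\theta)\le\max\Big\{1,\frac{2\Phi}\pi\Big\}.$$
The upper bounds follow from Theorems 3.1 and 3.2.

The edges of an optimal family of cycles split into three matchings. So some matching, suitably oriented, has phases in $[0,\pi]$ with sum at least $\Phi/3$. Put each of its edges with phase above $\pi/2$ in a group of its own. Group the others greedily, closing a group when its sum exceeds $\pi/2$. This gives $k$ groups with sums $\sigma_s\in(\pi/2,\pi]$, and a remainder of at most $\pi/2$. Hence $k\ge\Phi/(3\pi)-1/2$.

Join each group into a path by edges of phase zero. The zero edges between the endpoints of paths $s$ and $t$ restrict on $S$ to edges with phases $0$, $\sigma_s$ and $-\sigma_t$. Their cone contains $1$ and $-1$. This is immediate if one of the sums is $\pi$, and otherwise it follows from
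$$(\sin\sigma_t)\,e^{\mathrm i\sigma_s}+(\sin\sigma_s)\,e^{-\mathrm i\sigma_t}=\sin(\sigma_s+\sigma_t)<0 .$$
The second case of Lemma 5.1 gives the lower bounds.

**Example 3** (No rank bound for tensors above $\pi/2$)**.** Let $N\ge2$ and $0<\varepsilon\le\pi/2$. For $j=3,\dots,N+2$, put $t_j=(6N)^j$ and
$$\begin{aligned}f_j(X)={}&X_{jj}^2+3t_j^4X_{11}^2+3t_j^{-4}X_{22}^2\\&-4t_j^3X_{11}\operatorname{Re}X_{1j}-4t_j^{-3}X_{22}\operatorname{Re}X_{2j}+\tfrac1NX_{11}X_{22}.\end{aligned}$$
These forms follow a pattern in which all phases vanish, except that of the term $(1,1,2,2;\pi/2+\varepsilon)$. This term is a circuit by itself, and all other circuits have flux zero.

For $X\succeq0$, put $\xi=t_j\sqrt{X_{11}}$ and $\eta=t_j^{-1}\sqrt{X_{22}}$. Using $|X_{ij}|\le\sqrt{X_{ii}X_{jj}}$ and minimizing over $X_{jj}$, we get
$$f_j(X)\ge\frac{\xi^2\eta^2}N-3g(\xi,\eta),\qquad g(\xi,\eta)=(\xi^3+\eta^3)^{4/3}-\xi^4-\eta^4\ge0 .\tag{5.1}$$
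Equality holds for $X=xx^T$ with $x\ge0$ and $x_j^3=\xi^3+\eta^3$.

For $\eta\le\xi$, the mean value theorem gives $g\le2\xi\eta^3$, and the case $\xi\le\eta$ is symmetric. Thus $f_j(X)<0$ forces $\xi\eta>0$ and $1/(6N)<\eta/\xi<6N$, that is,
$$(6N)^{2j-1}<\sqrt{X_{22}/X_{11}}<(6N)^{2j+1}.$$
These intervals are disjoint. Hence at most one form is negative at any $X\succeq0$.

For $s=3,\dots,N+2$, let $X^s=x^s(x^s)^T$, where $x^s_1=1/t_s$, $x^s_2=t_s$, and the other coordinates give equality in (5.1). Then, for every $j$,
$$\sum_s f_j(X^s)\le1-3g(1,1)=1-3(2^{4/3}-2)<0 .$$
So no convex combination of the $f_j$ is nonnegative on the positive semidefinite cone. Yet any family of positive semidefinite matrices that makes all these sums negative has at least $N$ members. Therefore $\pi/2$ is optimal in Theorem 3.3, and no larger constant gives an analogue of Theorem 3.2.

## 6 Concluding Remarks

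For Hermitian systems, the failure of Yuan's lemma is at most linear in the flux, whether it is measured by negative eigenvalues or by rank. For the classes of Example 2, this is the true order. For 4th-order tensors, the lemma holds up to circuit flux $\pi/2$, while a single term beyond that value can make the required rank unbounded.

The flux $\Phi$ adds the contributions of disjoint cycles. It can therefore grow when a two-dimensional grid is refined in a fixed magnetic field. We have not determined whether, on arbitrary graphs, Theorem 3.2 remains true with $\Phi$ replaced by the largest flux of a single cycle.

## References

[1] A. A. Agrachev. Topology of quadratic maps and Hessians of smooth maps. *J. Soviet Math.*, 49:990–1013, 1990.

[2] W. Ai, W. Liang, and J. Yuan. On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints. arXiv:2304.04174.

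[3] W. Barrett, C. R. Johnson, and P. Tarazaga. The real positive definite completion problem for a simple cycle. *Linear Algebra Appl.*, 192:3–31, 1993.

[4] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 134:335–361, 1998.

[5] S. Bose, D. F. Gayme, K. M. Chandy, and S. H. Low. Quadratically constrained quadratic programs on acyclic graphs with application to power flow. arXiv:1203.5599.

[6] X. Chen and Y. Yuan. A note on quadratic forms. *Math. Program.*, 86:187–197, 1999.

[7] L. Erdős. Spectral shift and multiplicity of the first eigenvalue of the magnetic Schrödinger operator in two dimensions. *Ann. Inst. Fourier*, 52:1833–1874, 2002.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65:612–625, 2002.

[9] S. Hu, G. Li, and L. Qi. A tensor analogy of Yuan's theorem of the alternative and polynomial optimization with sign structure. *J. Optim. Theory Appl.*, 168:446–474, 2016.

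[10] S. Kim and M. Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Comput. Optim. Appl.*, 26:143–154, 2003.

[11] M. Laurent and A. Varvitsiotis. A new graph parameter related to bounded rank positive semidefinite matrix completions. *Math. Program.*, 145:291–325, 2014.

[12] J. E. Martínez-Legaz and A. Seeger. Yuan's alternative theorem and the maximization of the minimum eigenvalue function. *J. Optim. Theory Appl.*, 82:159–167, 1994.

[13] A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Math. Program.*, 86:463–473, 1999.

[14] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23:339–358, 1998.

[15] R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and its Applications*, pages 104–127. University of North Carolina Press, 1969.

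[16] S. Sojoudi and J. Lavaei. Exactness of semidefinite relaxations for nonlinear optimization problems with underlying graph structure. *SIAM J. Optim.*, 24:1746–1778, 2014.

[17] S. Tanigawa. The signed positive semidefinite matrix completion problem for odd-$K_4$ minor free signed graphs. arXiv:1603.08370.

[18] Q. Yang, Y. Zhou, and Y. Yang. Extensions of Yuan's Lemma to fourth-order tensor system with applications. Preprint, 2018.

[19] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Math. Program.*, 47:53–63, 1990.
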